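\documentclass[conference,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\def\A{\mathcal A}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\G{\mathcal G}
\def\LL{\mathcal L}
\def\M{\mathcal M}
\def\P{\mathcal P}
\def\T{\mathcal T}
\def\X{\mathcal X}
\def\Csum{C_{\mathrm{sum}}}
\def\Csym{C_{\mathrm{sym}}}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\theoremstyle{definition}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Example}{\textbf{Example}}

\title{Separation Is Worst-Case Optimal for Index Coding over a Multiple Access Channel with Disjoint or Nested Uncoded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{distributed} index coding over a multiple access channel (MAC), $K$ storage nodes serve receivers that have side information and observe a common channel output. If the index code is linear and the channel adds its inputs in the same field, the channel assembles the code and message placement costs nothing. This paper shows that no discrete memoryless MAC can do this for all problems. For every such MAC, and every uncoded storage plan whose replica sets are pairwise disjoint or nested, we find the largest multiple of the centralized capacity region that is achievable for every side information pattern. Separate index and channel coding attains it. In particular, on a symmetric MAC, storing whole messages without replication guarantees exactly $1/K$ of what striping guarantees. The converse covers all codes. It rests on explicit problems whose index codes cannot be merged: for any fixed $C$, there are problems in which nodes that first exchange $C$ times the centralized broadcast length must still broadcast nearly $K$ times that length.
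\end{abstract}

\section{Introduction}
In the index coding problem \cite{BK}, one server holds all messages and exploits the side information of the receivers to shorten its broadcast. Sadeghi \cite{Sadeghi} replaced the server by $K$ sources that reach the receivers through a MAC. The examples in \cite{Sadeghi} show that achievable rates depend on where the messages are stored. It is also observed there that \emph{striping} each message across the sources of a symmetric MAC multiplies the centralized rates by the sum capacity $\Csum$ of the MAC. No converse is given. Since storage is usually arranged before the side information is known, we ask the following question.
\begin{itemize}
\item Given a MAC and a way of storing messages, what multiple of the centralized capacity region can be guaranteed for every side information pattern?
\end{itemize}

The simplest scheme is \emph{separation}: each source applies an index code to what it holds, and the receivers decode all these codewords from the MAC. With whole messages and no replication, it guarantees only the symmetric capacity $\Csym$ of the MAC, which is $\Csum/K$ for a symmetric MAC. However, a MAC can also compute \cite{NG}. A binary linear index code is a sum of $K$ terms, one per source, so the modulo-2 adder delivers it at the full rate $\Csum$, whatever the placement. This raises a second question.
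\begin{itemize}
\item Can computation over some MAC, perhaps one designed for the purpose, replace striping in all index coding problems?
\end{itemize}

We answer the first question for all discrete memoryless MACs and all uncoded storage plans in which the sets of sources that hold a piece of data are pairwise disjoint or nested (Theorem~\ref{th:main}). This class contains every uncoded plan without replication and every uncoded plan for two sources. The best guarantee is the one given by separation. Hence the answer to the second question is no, and whole messages without replication guarantee exactly $\Csym$ on every such MAC.

To our knowledge, this is the first result of its kind. Three lines of earlier work are closest. Firstly, \cite{Ong,SAK,LOJ,Liu} give inner and outer bounds for distributed index coding over orthogonal bit pipes. There the channel cannot combine signals, and a loss of $K$ already occurs when every receiver knows all the other messages. Our converse has to exclude every way in which a channel might combine signals. Secondly, Jafar \cite{Jafar} showed that index coding gives an outer bound for topological interference management, where encoding is distributed and the channel is linear, and that the two problems are equivalent under linear schemes. We find the exact worst-case cost of distributed encoding, for each fixed $K$ and with no linearity assumed of the code or the channel. Thirdly, nonlinear index codes can beat linear ones \cite{LS,Alon}, and can beat vector linear codes by a polynomial factor \cite{BKL}. These bounds restrict the code to be linear, so they do not apply to arbitrary encoders followed by an arbitrary MAC.

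The proof uses several known ideas. We amplify a small problem by lexicographic products \cite{BKL,AK}. The small problem is built from a distribution that violates Ingleton's inequality; see \cite{MS} for such distributions and \cite{CG} for their use in network coding. We also use conditionally independent copies \cite{ZY} and an approximate form of double Markovity \cite{CK}. The expectation that adding two codes forces linear rank inequalities comes from \cite{Berczi}, where it is shown that a polymatroid having a tensor product with the uniform matroid $U_{2,3}$ satisfies Ingleton's inequality. The new step is to show that any \emph{partial} merging of two codes needs a description whose size grows geometrically with the number of levels in the product.

Our results concern the worst case. They do not give the capacity region of each individual problem, and the problems that meet the bound are very large. Pre-coded storage, and placement chosen after the side information is known, are not covered.

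\section{Problem Formulation and Background}
An index coding problem $\P=\{(j|\A_j)\}_{j=1}^N$ has $N$ independent uniform messages. Receiver $j$ wants $M_j$ and knows $M_{\A_j}$, where $j\notin\A_j$. Each source $k\in[1:K]$ maps the data it stores to a sequence $X_k^n$. These sequences enter a discrete memoryless MAC $p(y|x_1,\dots,x_K)$ with finite alphabets, and all receivers observe the same output $Y^n$. The noiseless MACs of \cite{Sadeghi} are a special case. Rates are \emph{achievable} if there are codes whose rates converge to them and whose average error probability tends to zero as $n\to\infty$. Achievable sets are therefore closed. Lowering rates preserves achievability, since surplus message bits can be fixed at their best values. Logarithms are to base 2.

\subsection{Centralized Index Coding}
The centralized capacity region $\C(\P)$ is the set of rate tuples $(R_1,\dots,R_N)$ that are achievable when one source holds all messages and has a noiseless link of unit capacity. We use it as the benchmark and never need to compute it.

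\subsection{Storage Plans}
A \emph{location} is a non-empty set $\tau\subseteq[1:K]$ of sources. Throughout, we fix a family $\LL$ of locations that is \emph{laminar}: any two of its members are disjoint or nested.

A \emph{layout} is a nonnegative vector $\theta=(\theta_\tau:\tau\in\LL)$. A message with nominal rate $R_j$ and layout $\theta$ consists of independent parts of rates $\theta_\tau R_j$, and part $\tau$ is stored uncoded at every source in $\tau$. A \emph{storage plan} is a finite list $\Theta=(\theta^1,\dots,\theta^L)$ of layouts. We call $\Theta$ \emph{universal} if the resulting rates are achievable for every problem $\P$, every $(R_1,\dots,R_N)\in\C(\P)$, and every assignment of layouts from $\Theta$ to the messages.

If the entries of each layout sum to one, the \emph{guarantee} $\eta^*$ of the plan is the largest $\eta$ for which $\eta\Theta$ is universal. It is the largest multiple of $\C(\P)$ that is always achievable with these storage proportions.

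\begin{Example}
Let $\LL$ consist of the singletons. Whole-message storage is the plan whose layouts are the $K$ unit vectors. Even striping is the plan with the single layout $(1/K,\dots,1/K)$.
\end{Example}

\subsection{The MAC with Common Messages}
Consider the MAC with one independent message of rate $S_\tau$ for each $\tau\in\LL$, known to the sources in $\tau$, and a receiver that must decode all of them. Let $\M$ be its capacity region. Single-letter descriptions of $\M$ are given in \cite{SW,Han}, but we need only its operational definition. When $\LL$ consists of the singletons, $\M$ is the usual MAC capacity region, and we put
\[
\Csum=\max_{S\in\M}\sum_k S_k,\qquad \Csym=\max\{s:(s,\dots,s)\in\M\}.
\]
For a vector $S$ indexed by $\LL$, write $S[\tau]=\sum_{\sigma\in\LL:\,\sigma\subseteq\tau}S_\sigma$.

\section{The Guaranteed Rates of Distributed Index Coding}
We first describe separation, which extends the striping scheme of \cite[Remark~1]{Sadeghi}. Suppose that some $S\in\M$ satisfies
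\begin{align}\label{eq:cond}
S[\tau]\ \ge\ \rho_\tau:=\max_{i\in[1:L]}\theta^i[\tau]\qquad\text{for all }\tau\in\LL .
\end{align}

For each layout $\theta^i$ separately, we divide each entry $\theta^i_\tau$ among the locations $\sigma\subseteq\tau$, so that each $\sigma$ receives at most $S_\sigma$ in total. This can be done greedily in order of increasing $|\tau|$. When $\tau$ is reached, laminarity implies that the locations inside $\tau$ have received load only from proper subsets of $\tau$. Their unused capacity is thus $S[\tau]-(\theta^i[\tau]-\theta^i_\tau)\ge\theta^i_\tau$.

Split the parts of each message accordingly. The pieces of message $j$ assigned to $\sigma$ have total rate at most $S_\sigma R_j$, and every source in $\sigma$ knows them. These sources apply a centralized code for $\P$ to the pieces assigned to $\sigma$, and obtain a common composite message of rate $S_\sigma$. The composite messages are sent with a MAC code. Each receiver decodes all of them and then runs the centralized decoders. Unused inputs of the index codes are set to constants, and a fixed shift is added to each composite message. If the constants and shifts are drawn uniformly, all codes see uniform inputs, so some fixed choice has vanishing error probability.

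Condition \eqref{eq:cond} is therefore sufficient. Our main result is that it is also necessary.

\begin{Theorem}[Worst-Case Optimality of Separation]\label{th:main}
Consider a discrete memoryless MAC with finite alphabets and a laminar family $\LL$ of locations. An uncoded storage plan $\Theta=(\theta^1,\dots,\theta^L)$ on $\LL$ is universal if and only if some $S\in\M$ satisfies \eqref{eq:cond}. If no such $S$ exists, then $\Theta$ fails on the problem $\P_{m,L}$ of Section~\ref{sec:hard} for all sufficiently large $m$.
\end{Theorem}

The problems $\P_{m,L}$ do not depend on the channel.

\section{A Matching Converse}
We build the hard problems, state an information inequality for them (Theorem~\ref{th:merge}), and deduce Theorem~\ref{th:main} from it. The last two subsections prove the inequality.

We often use the following facts. If $M',M'',M'''$ are independent and $Y$ is arbitrary, then
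\begin{align}
I(Y;M'|M'',M''')-I(Y;M'|M'')&=I(M';M'''|M'',Y),\label{eq:id}\\
I(Y;M'|M'')\le I(Y;M'|M'',M''')&\le I(Y;M',M'''|M'').\label{eq:mono}
\end{align}

\subsection{The Hard Problems}\label{sec:hard}
Let $V=[1:6]$. We define six uniform bits $U_v$, $v\in V$. Let $U_3$ be uniform, and let $U_1,U_2$ be obtained from it through independent binary symmetric channels with crossover probability $1/4$. Given $(U_1,U_2)$, let $U_4$ be a conditionally independent copy of $U_3$. Put $U_5=U_6=U_3$. Then
\begin{align}
I(U_1;U_2|U_3,U_5,U_6)=I(U_1;U_2|U_4)=I(U_3,U_5,U_6;U_4|U_1,U_2)&=0,\label{eq:ci}\\
I(U_5;U_6|U_3)=I(U_5;U_3|U_6)&=0.\label{eq:rep}
\end{align}
Let $B=\{3,4,5,6\}$. Given $U_B$, the law of $(U_1,U_2)$ is a positive function of $u_1$, times a positive function of $u_2$, divided by $p(u_1,u_2)$. Since $p(0,0)p(1,1)\ne p(0,1)p(1,0)$, it is not a product law. Hence $I(U_1;U_2|U_B)>0$. Together with \eqref{eq:ci}, this violates Ingleton's inequality.

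Put $\beta=6-H(U_V)>0$. For $T\subseteq V$ and $v\notin T$, define
\[
d(v,T)=I(U_v;U_T)/\beta,\qquad \gamma=d(1,B\cup\{2\})-d(1,B)=I(U_1;U_2|U_B)/\beta>0 .
\]
If $T_v$ is the set of predecessors of $v$ in an ordering of $V$, the chain rule gives
\begin{align}\label{eq:one}
\sum_{v\in V}d(v,T_v)=1 .
\end{align}
Let $E$ be the set of pairs $e=(v,T)$ with $d(e)>0$. For a word $p=(e_1,\dots,e_\ell)$ over $E$, let $d(p)=\prod_i d(e_i)$. Fix a depth $m\ge \ell$. Let $\A(p)$ be the set of words $q\in E^m$ that do not begin with $p$ and have the following property: if $p$ has the letter $(v,T)$ and $q$ has the letter $(v',T')$ at the first position where they differ, then $v'\in T\cup\{v\}$.

The problem $\P_{m,L}$ has messages $(q,i)$, $q\in E^m$, $i\in[1:L]$. Receiver $(q,i)$ knows all messages $(q',i')$ with $q'\in\A(q)$, and all messages $(q,i')$ with $i'\ne i$. Message $(q,i)$ has nominal rate $d(q)$ and is assigned the layout $\theta^i$.

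\begin{Lemma}\label{lem:central}
The rates $R_{q,i}=d(q)$ belong to $\C(\P_{m,L})$.
\end{Lemma}
\begin{proof}
We show that for every $\delta>0$ and all large real $n$ there is a zero-error code with message lengths $\lfloor nd(q)\rfloor$ and broadcast length at most $(1+\delta)n$.

Consider $\P_{1,1}$ first. We cover the message space by translates of a good set, as in \cite{Alon,Maz}. Let $t=\lceil n/\beta\rceil$ and $s=\lceil(1+\delta)t\rceil$, and choose random maps $g_v:\{0,1\}^t\to\{0,1\}^s$. For all $v\notin T$,
\[
s-\lfloor nd(v,T)\rfloor\ge t\big(H(U_v|U_T)+\delta\big).
\]
By random binning \cite{EK}, an i.i.d.\ sequence $U_v^t$ can be recovered with high probability from $U_T^t$ and the last $s-\lfloor nd(v,T)\rfloor$ bits of $g_v(U_v^t)$. Fix maps and decoders for which the set of sequences $u_V^t$ on which all these decoders succeed, including those with $T=\emptyset$, has probability at least $1/2$. This set has at least $2^{t(H(U_V)-\delta)}$ elements, and $(g_v)_{v\in V}$ is injective on it. Its image $\G\subseteq\{0,1\}^{6s}$ thus has density $\mu\ge2^{-t(\beta+7\delta)-6}$. By a union bound over random translates, some $\lceil 6s/\mu\rceil$ translates of $\G$ cover $\{0,1\}^{6s}$.

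The encoder appends zeros to each message to reach $s$ bits, and lets $z_v$ be the modulo-2 sum of the messages $(v,T)$ over all $T$. It sends the index of a translate that contains $(z_v)_{v\in V}$. After the shift is removed, this vector equals $(g_v(u_v^t))_{v\in V}$ for a good sequence $u_V^t$. Receiver $(v,T)$ knows $z_w$ for $w\in T$, and hence $u_T^t$. It also knows the last $s-\lfloor nd(v,T)\rfloor$ bits of $z_v$. It therefore recovers $u_v^t$, then $z_v$, and then its message. The broadcast has $t(\beta+7\delta)+O(\log t)$ bits, which suffices after rescaling $\delta$.

For $\P_{0,L}$, send the modulo-2 sum of the $L$ messages. For $m\ge1$, concatenate as in \cite{BKL}. For each $e\in E$, apply the code for $\P_{m-1,L}$ with parameter $nd(e)$ to the messages whose word begins with $e$. Use the outputs as the messages of the code for $\P_{1,1}$ with parameter $(1+\delta)n$. A receiver whose word begins with $e$ can compute all the outputs known to receiver $e$ of $\P_{1,1}$. It decodes output $e$ and then its own message. The length is at most $(1+\delta)^2n$.
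\end{proof}

\subsection{Codes for These Problems Cannot Be Merged}
Below, $M_q^k$ denotes a random variable with word $q\in E^m$ in group $k\in[1:r]$. An omitted index ranges over all values, and the superscript $-k$ denotes all groups other than $k$.

\begin{Theorem}[No Merging]\label{th:merge}
For every integer $r\ge1$ and all $C,\epsilon>0$, there is an $m_0$ such that the following holds for all $m\ge m_0$ and $n>0$. Let the variables $M_q^k$ be mutually independent, and let them and $Y,W$ take finitely many values. Suppose that
\begin{enumerate}
\item $M^1,\dots,M^r$ are conditionally independent given $(Y,W)$;
\item $I(Y,W;M)\le Cn$;
\item $I(Y;M_q^k\,|\,M_q^{-k},M_{\A(q)})\ge n\rho_k\,d(q)$ for all $q\in E^m$ and $k\in[1:r]$.
\end{enumerate}
Then $I(Y;M)\ge n(\rho_1+\dots+\rho_r-\epsilon)$.
\end{Theorem}

Conditions 1 and 2 bound the common information of the groups given $Y$, in the sense of Wyner \cite{Wyner}. Without them, the code of Lemma~\ref{lem:central} shows that $I(Y;M)$ can be close to $n\max_k\rho_k$.

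\begin{proof}[Proof of the converse in Theorem~\ref{th:main}]
Suppose that the rates prescribed by $\Theta$ for $\P_{m,L}$ are achievable for infinitely many $m$. By Lemma~\ref{lem:central}, this is the case if $\Theta$ is universal. We construct $S\in\M$ satisfying \eqref{eq:cond}. For $\D\subseteq\LL$, let $M(\D)$ be the collection of all message parts whose location is in $\D$.

\emph{Step 1: an information bound.} Let $\tau_1,\dots,\tau_r\in\LL$ be pairwise disjoint, and let $\D_0$ consist of the locations contained in one of them. Let $M_q^k$ collect the parts of the messages $(q,1),\dots,(q,L)$ whose locations are contained in $\tau_k$. Given a code, put
\[
Y=(Y^n,M(\D_0^c)),\qquad W=(X_1^n,\dots,X_K^n).
\]
Given $M(\D_0^c)$, each channel input is a function of at most one group $M^k$, because the $\tau_k$ are disjoint. Also, $Y^n$ depends on the messages only through $W$. So condition 1 holds. Condition 2 holds with $C=1+\sum_k\log|\X_k|$, where $\X_k$ is the input alphabet of source $k$.

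For condition 3, choose $i$ with $\theta^i[\tau_k]=\rho_{\tau_k}$. By \eqref{eq:mono}, moving the parts of the messages $(q,i')$, $i'\ne i$, from $M_q^k$ into the conditioning does not increase the mutual information. Then $Y$ and the conditioning contain all the side information of receiver $(q,i)$. Fano's inequality gives the lower bound $nd(q)\rho_{\tau_k}-o(n)$.

Fix $\epsilon>0$. Take $m$ large and then $n$ large. By Theorem~\ref{th:merge} and \eqref{eq:mono}, a single code satisfies
\begin{align}\label{eq:anti}
I\big(Y^n;M(\D)\,|\,M(\D^c)\big)\ge n\Big(\sum_{k=1}^r\rho_{\tau_k}-\epsilon\Big)
\end{align}
for every pairwise disjoint family $\tau_1,\dots,\tau_r$ and every $\D\supseteq\D_0$.

\emph{Step 2: choice of $S$.} The \emph{children} of $\tau$ are its maximal proper subsets in $\LL$. Define recursively
\[
\lambda_\tau=\max\Big\{\rho_\tau,\sum_{\sigma\text{ child of }\tau}\lambda_\sigma\Big\},\qquad S_\tau=\lambda_\tau-\sum_{\sigma\text{ child of }\tau}\lambda_\sigma\ \ge0 .
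\]
Then $S[\tau]=\lambda_\tau\ge\rho_\tau$. By induction, $\lambda_\tau$ is the sum of $\rho_\sigma$ over some pairwise disjoint locations inside $\tau$. Call $\D\subseteq\LL$ \emph{down-closed} if it contains every location inside any of its members. For such $\D$, the sum $\sum_{\tau\in\D}S_\tau$ equals the sum of $\lambda_\tau$ over the maximal members of $\D$, which are disjoint. So \eqref{eq:anti} gives
\begin{align}\label{eq:down}
I\big(Y^n;M(\D)\,|\,M(\D^c)\big)\ge n\Big(\sum_{\tau\in\D}S_\tau-\epsilon\Big)\quad\text{for all down-closed }\D .
\end{align}

\emph{Step 3: $S\in\M$.} We use superposition coding at the rates $S'_\tau=\max\{S_\tau-2\epsilon,0\}$, regarding $n$ channel uses as one. For each $\tau$, and each value of the messages of all locations $\sigma\supseteq\tau$, draw an independent codeword of length $\ell$, i.i.d.\ with the law of $M(\{\tau\})$. Source $k$ knows the selected codeword for every $\tau\ni k$, and applies its encoder from the fixed code symbol by symbol. The receiver uses joint typicality decoding.

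Given a wrong message tuple, let $\D$ be the smallest down-closed family containing the wrong positions. The codewords of this tuple are fresh independent ones on $\D$, and are the transmitted ones elsewhere. At most $2^{\ell n\sum_{\tau\in\D}S'_\tau}$ wrong tuples lead to $\D$. There are none if the sum in the exponent is zero, and otherwise this sum is at most $\sum_{\tau\in\D}S_\tau-2\epsilon$. By \eqref{eq:down} and the packing lemma \cite{EK}, the error probability vanishes as $\ell\to\infty$. Thus $S'\in\M$. Since $S$ does not depend on $\epsilon$ and $\M$ is closed, $S\in\M$.
\end{proof}

\subsection{Two Groups of Messages}
We now prepare the proof of Theorem~\ref{th:merge}. A pigeonhole argument will find many consecutive levels on which the relevant normalized informations barely change. On such levels, Lemma~\ref{lem:summary} turns $W$ into a short description of what one group reveals about the others. Lemma~\ref{lem:growth} shows that any such description must be long, unless the groups are nearly independent given the output.

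A \emph{system of depth $h$} consists of mutually independent messages $a_q,b_q$, $q\in E^h$, an \emph{output} $Y$, and a positive real \emph{unit}. All variables take finitely many values. \emph{Every entropy and mutual information in a system is divided by its unit.} Write $c=(a,b)$. Let $c_e$ be the messages whose word begins with $e$, and let $c_v$ be those whose word begins with $(v,T)$ for some $T$. Put $c_T=(c_v:v\in T)$, and let $c_{v\setminus e}$ be $c_v$ with $c_e$ removed. The same notation applies to $a$ and $b$.

For $e=(v,T)\in E$, the \emph{child} $e$ is the system of depth $h-1$ with messages $c_e$, output $(Y,c_T,c_{v\setminus e})$, and unit multiplied by $d(e)$. Iterating gives a system for each word $q$ of length at most $h$. Define
\[
y=I(Y;a,b),\qquad y_b=I(Y;b|a),\qquad \alpha=I(a;b|Y)=I(Y;a|b)+y_b-y,
\]
and let $y(q),y_b(q),\alpha(q)$ be these quantities in the system $q$.

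We work with sequences of systems of a fixed depth, and $o(1)$ and $O(1)$ refer to the sequence. A quantity $\phi$ is \emph{flat} if $\phi(q)=\phi+o(1)$ for all words $q$ of length at most $h$.

\begin{Lemma}\label{lem:flat}
Let $h\ge1$, and let $F,G,T\subseteq V$ be disjoint with $I(U_F;U_G|U_T)=0$.
\begin{enumerate}
\item If $y$ is flat, then $I(c_F;c_G|c_T,Y)=o(1)$, and $I(Y;c_v)=o(1)$ for all $v\in V$.
\item If $y_b$ is flat, then $I(b_F;b_G|b_T,a,Y)=o(1)$, and $I(b_{T'};a|a_{T'},Y)=o(1)$ for all $T'\subseteq V$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Suppose that $y$ is flat. For $e=(v,T')\in E$, \eqref{eq:mono} gives $I(Y;c_v|c_{T'})\ge d(e)y(e)$. Hence
\[
I(Y;c_v|c_{T'})\ge d(v,T')\,y-o(1)\quad\text{for all }v\notin T',
\]
the case $d(v,T')=0$ being trivial. Along any ordering of $V$, the left sides sum to $y$. By \eqref{eq:one}, each of these inequalities is therefore an equality up to $o(1)$. Summing gives
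\[
I(Y;c_{T'})=\frac y\beta\big(|T'|-H(U_{T'})\big)+o(1)\quad\text{for all }T'\subseteq V .
\]
This is $o(1)$ for singletons. By \eqref{eq:id}, it also gives $I(c_F;c_G|c_T,Y)=(y/\beta)I(U_F;U_G|U_T)+o(1)=o(1)$.

Suppose that $y_b$ is flat. In the same way,
\[
I(Y;b_v|b_{T'},a)\ge I(Y;b_v|b_{T'},a_{T'\cup\{v\}})\ge d(v,T')\,y_b-o(1).
\]
The left sides sum to $y_b$ along any ordering, so both inequalities are equalities up to $o(1)$. The first claim follows as before, with $a$ in the conditioning. By \eqref{eq:id}, near equality in the first inequality means that $I(b_v;a|b_{T'},a_{T'\cup\{v\}},Y)=o(1)$ for all $v\notin T'$. Now order any set $T'$, and let $T'_v$ be the predecessors of $v$ in it. Then
\[
I(b_{T'};a|a_{T'},Y)=\sum_{v\in T'}I(b_v;a|b_{T'_v},a_{T'},Y)\le\sum_{v\in T'}I(b_v;a|b_{T'_v},a_{T'_v\cup\{v\}},Y)=o(1).\qedhere
\]
\end{proof}

A \emph{summary} for a sequence of systems is a sequence of finite random variables $Z$ such that
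\begin{align}\label{eq:summary}
I(Z;b|a,Y)=o(1),\qquad I(a;b|Z,Y)=o(1).
\end{align}
Its \emph{cost} is $I(Z;a|Y)$. Informally, given $Y$, the variable $Z$ is generated from $a$ and retains all that $a$ reveals about $b$.

\begin{Lemma}[A Cheap Summary]\label{lem:summary}
Let $h\ge1$, and let $W$ satisfy $I(a;b|Y,W)=0$ and $I(Y,W;c)\le C'$. Suppose that $y$ is flat both for the output $Y$ and for the output $(Y,W)$. Let $e=(3,\{5\})$. Then the output of the child $e$ can be replaced so that $y_b$ and $\alpha$ change by $o(1)$ in that child and all its descendants, and the new system has a summary of cost at most $\beta C'+o(1)$.
\end{Lemma}
\begin{proof}
Draw $c_5'$ from the law of $c_5$ given $(c_3,c_6,Y)$, conditionally independently of all other variables. Then $(c_3,c_5',c_6,Y)$ has the law of $(c_3,c_5,c_6,Y)$. Lemma~\ref{lem:flat} and \eqref{eq:rep}, together with this conditional independence, give
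\begin{align}\label{eq:copy}
I(c_5';c_6,W|c_3,Y)=o(1),\qquad I(c_5';c_3,W|c_6,Y)=o(1).
\end{align}
Lemma~\ref{lem:flat} for the output $(Y,W)$ gives $I(Y,W;c_3)=o(1)$.

Let $Y'=(Y,c_5',c_{3\setminus e})$. Its joint law with $c_e$ is that of the original output of the child. Take $Y^*=(Y',W)$ as the new output. We have
\[
I(W;c_e|Y')\le I(W;c_3|Y)+I(W;c_5'|c_3,Y)=o(1).
\]
Hence, for any disjoint subcollections $c',c''$ of $c_e$,
\[
0\le I(Y^*;c'|c'')-I(Y';c'|c'')=I(W;c'|c'',Y')=o(1).
\]
In each descendant, $y_b$ and $\alpha$ are fixed linear combinations of such conditional informations. So they change by $o(1)$.

We claim that $a_6$ is a summary. Using $I(a;b|Y,W)=0$ and then \eqref{eq:copy},
\begin{align*}
I(a_6;b_e|a_e,Y^*)&\le I(a_6;b_3,c_5'|a_3,Y,W)=I(a_6;c_5'|c_3,Y,W)=o(1),\\
I(a_e;b_e|a_6,Y^*)&\le I(a_3;b_3,b_6,c_5'|a_6,Y,W)=I(a_3;c_5'|b_3,c_6,Y,W)=o(1).
\end{align*}
Finally, by \eqref{eq:copy} and \eqref{eq:id},
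\[
I(a_6;a_e|Y^*)\le I(c_6;c_3,c_5'|Y,W)\le I(Y,W;c_3|c_6)+o(1)\le C'+o(1).
\]
Passing to the unit of the child multiplies this by $1/d(e)=\beta$.
\end{proof}

\begin{Lemma}[Summaries Grow]\label{lem:growth}
Consider systems of depth $h\ge0$ in which $y_b$ is flat and $\alpha(q)\ge\alpha_0-o(1)$ for all $q\in E^h$, where $\alpha_0>0$ is a constant. Then every summary of bounded cost has cost at least $(1+\gamma)^h\alpha_0-o(1)$.
\end{Lemma}
\begin{proof}
For $h=0$, we have $\alpha\le I(Z;a|Y)+I(a;b|Z,Y)$. Let $h\ge1$, assume the lemma for $h-1$, and put $\alpha_1=(1+\gamma)^{h-1}\alpha_0$. Let $Z$ be a summary of bounded cost. By Lemma~\ref{lem:flat} and \eqref{eq:summary},
\begin{align}\label{eq:local}
I(Z,a;b_T|a_T,Y)\le I(a;b_T|a_T,Y)+I(Z;b|a,Y)=o(1)\quad\text{for all }T\subseteq V .
\end{align}

\emph{Step 1: restriction to the children.} We show that every summary $Z$ of bounded cost satisfies
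\begin{align}\label{eq:incr}
I(Z;a_v|a_T,Y)\ge d(v,T)\,\alpha_1-o(1)\quad\text{for all }v\notin T .
\end{align}
We may assume that $e=(v,T)\in E$. Put $a'=(a_T,a_{v\setminus e})$ and $b'=(b_T,b_{v\setminus e})$, so that the child has output $(Y,a',b')$. By the chain rule,
\begin{align*}
I(Z;b_e|a_e,Y,a',b')&\le I(Z,a;b_{T\cup\{v\}}|a_{T\cup\{v\}},Y)=o(1),\\
I(a_e;b_e|Z,Y,a',b')&\le I(a;b|Z,Y)=o(1),\\
I(Z;a_e|Y,a',b')&\le I(Z,b';a_e|Y,a')\le I(Z;a_v|a_T,Y)+I(a;b|Z,Y).
\end{align*}
So $Z$ is a summary for the child, with bounded cost at most $I(Z;a_v|a_T,Y)/d(e)+o(1)$. The induction hypothesis gives \eqref{eq:incr}.

\emph{Step 2: splitting the summary.} For $i=1,2$, let $B_i=B\cup\{i\}$, and let $Z_i$ consist of $Q$ samples from the law of $b_{B_i}$ given $(Z,a,Y)$. Take these $2Q$ samples and $b$ to be conditionally independent given $(Z,a,Y)$. Let $Q\to\infty$ so slowly that $Q$ times each of the $o(1)$ terms in \eqref{eq:summary} and \eqref{eq:local} still tends to zero. Put $Z'=(Z_1,Z_2)$. The information carried by conditionally independent samples is subadditive, so
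\begin{align}
I(Z_i;Z,a|a_{B_i},Y)&\le Q\,I(b_{B_i};Z,a|a_{B_i},Y)=o(1),\label{eq:A}\\
I(Z';a|Z,Y)&\le2Q\,I(b;a|Z,Y)=o(1),\label{eq:B}\\
I(Z';Z|a,Y)&\le2Q\,I(b;Z|a,Y)=o(1).\label{eq:C}
\end{align}
By \eqref{eq:B} and \eqref{eq:C},
\begin{align}\label{eq:cost}
I(Z';a|Y)\le I(Z;a|Y)+o(1),\qquad I(Z';Z,a|Y)=O(1).
\end{align}

We claim that $Z'$ is a summary. Data processing gives $I(Z';b|a,Y)\le I(Z;b|a,Y)=o(1)$. For the second condition, define
\[
\Delta(T)=I(b_T;Z,a|Z',Y)=H(b_T|Z',Y)-H(b_T|Z,a,Y)=H(b_T|Z',Y)-H(b_T|a,Y)+o(1).
\]
This function is nonnegative and nondecreasing in $T$. By exchangeability, the information about $(Z,a)$ that the $j$th sample in $Z_i$ adds to $Y$ and the earlier samples is nonincreasing in $j$. Since $b_{B_i}$ can serve as sample $Q+1$,
\[
\Delta(B_i)\le I(b_{B_i};Z,a|Z_i,Y)\le\frac1Q\,I(Z_i;Z,a|Y)=o(1).
\]
Suppose that $F,G,T$ are disjoint and $I(U_F;U_G|U_T)=0$. Submodularity of $H(b_T|Z',Y)$, Lemma~\ref{lem:flat} and $\Delta(T)\ge0$ give
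\[
\Delta(F\cup G\cup T)\le\Delta(F\cup T)+\Delta(G\cup T)+o(1).
\]
Applying this to the three relations in \eqref{eq:ci} shows in turn that $\Delta(\{1,2,3,5,6\})$, $\Delta(\{1,2,4\})$ and $\Delta(V)$ are $o(1)$. Thus $I(a;b|Z',Y)\le\Delta(V)=o(1)$, which proves the claim.

\emph{Step 3: the gain.} For the split summary, knowing $a_2$ does not help in learning about $a_1$. Indeed, using \eqref{eq:A} twice and the conditional independence of $Z_1$ and $Z_2$,
\begin{align*}
I(Z';a_1|a_{B_2},Y)&=I(Z_2;a_1|a_{B_2},Y)+I(Z_1;a_1|Z_2,a_{B_2},Y)\\
&\le o(1)+I(Z_1;Z,a|a_B,Y)\\
&=I(Z_1;a_1|a_B,Y)+o(1)\ \le\ I(Z';a_1|a_B,Y)+o(1).
\end{align*}
Applying \eqref{eq:incr} to $Z'$ and the pair $(1,B_2)$, we obtain
\[
I(Z';a_1|a_B,Y)\ge\big(d(1,B)+\gamma\big)\alpha_1-o(1).
\]
Expand $I(Z';a|Y)$ along the ordering $3,4,5,6,1,2$. Use the last bound for the term $v=1$, and \eqref{eq:incr} for the other terms. By \eqref{eq:one}, $I(Z';a|Y)\ge(1+\gamma)\alpha_1-o(1)$. Now \eqref{eq:cost} completes the induction.
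\end{proof}

\subsection{Proof of Theorem~\ref{th:merge}}
Suppose that the theorem fails for some $r,C,\epsilon$. Take a sequence of counterexamples with $m\to\infty$. For a word $p$ of length at most $m$, let $M_p$ be the variables whose word begins with $p$. For $A\subseteq[1:r]$, define
\[
y_A(p)=\frac{I(Y;M_p^A\,|\,M_p^{A^c},M_{\A(p)})}{n\,d(p)},\qquad z(p)=\frac{I(Y,W;M_p\,|\,M_{\A(p)})}{n\,d(p)},
\]
and put $y=y_{[1:r]}$. Let $\Phi$ be the list of these $2^r+1$ functions. Each is at most $C$ at the empty word $\emptyset$, and $y(\emptyset)<\sum_k\rho_k-\epsilon$.

\emph{Step 1: averaging.} Fix $\phi\in\Phi$, a word $p$ of length less than $m$, and an ordering of $V$. The chain rule and \eqref{eq:mono} give $\phi(p)\ge\sum_e d(e)\phi(pe)$, where the sum is over those pairs $e=(v,T_v)$ of the ordering that lie in $E$. Averaging over all orderings gives
\begin{align}\label{eq:super}
\phi(p)\ge\sum_{e\in E}\pi(e)\phi(pe),
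\end{align}
where $\pi(v,T)=d(v,T)\Pr(T_v=T)$. By \eqref{eq:one}, $\pi$ is a probability distribution, and it is positive on $E$. Extend it multiplicatively to words. Condition 3 and \eqref{eq:super} imply that $y_{\{k\}}(p)\ge\rho_k$ for every word $p$.

\emph{Step 2: finding flat levels.} Let
\[
\Psi(p)=\sqrt{y(p)}+\kappa\sum_{\phi\in\Phi\setminus\{y\}}\sqrt{\phi(p)},
\]
where $\kappa=\kappa(r,C,\epsilon)>0$ is small enough that $\Psi(\emptyset)^2\le y(\emptyset)+\epsilon/2$. There is a constant $C'=C'(r,C,\epsilon)$ such that $\Psi(p)\le\Psi(\emptyset)$ implies $\phi(p)\le C'$ for all $\phi\in\Phi$. Fix an integer $J$ with
\begin{align}\label{eq:J}
(1+\gamma)^J\,\frac{\epsilon}{2r}>\beta C'.
\end{align}
Let $\Psi_\ell$ be the minimum of $\Psi$ over words of length $\ell$. By \eqref{eq:super} and concavity of the square root, $\Psi_\ell$ is nonincreasing in $\ell$. So there is an $\ell\le m-J-1$ with
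\[
\Psi_\ell-\Psi_{\ell+J+1}\le\frac{\Psi_0}{\lfloor m/(J+1)\rfloor}=o(1).
\]
Let $p$ be a word of length $\ell$ that attains $\Psi_\ell$. Then $y(p)\le\sum_k\rho_k-\epsilon/2$, and $\phi(p)\le C'$ for all $\phi\in\Phi$.

Fix $j\le J+1$, and put $\delta_\phi=\sqrt{\phi(p)}-\sum_{q\in E^j}\pi(q)\sqrt{\phi(pq)}$. Each $\delta_\phi$ is nonnegative. Their sum with the weights used in $\Psi$ is at most $\Psi_\ell-\Psi_{\ell+j}=o(1)$, so each of them is $o(1)$. Expanding the square and using \eqref{eq:super},
\[
\sum_{q\in E^j}\pi(q)\Big(\sqrt{\phi(pq)}-\sqrt{\phi(p)}\Big)^2\le2\sqrt{\phi(p)}\,\delta_\phi=o(1).
\]
Consequently,
\begin{align}\label{eq:flat}
\phi(pq)=\phi(p)+o(1)\quad\text{for all }\phi\in\Phi\text{ and all words $q$ of length at most }J+1 .
\end{align}

\emph{Step 3: the contradiction.} For $k\in[1:r]$, put
\[
\alpha_k=y_{\{k\}}(p)+y_{[1:r]\setminus\{k\}}(p)-y(p)=y_{\{k\}}(p)-\frac{I(Y;M_p^k|M_{\A(p)})}{n\,d(p)} .
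\]
By \eqref{eq:mono} and the chain rule, the subtracted terms sum to at most $y(p)$. So $\sum_k\alpha_k\ge\sum_k\rho_k-y(p)\ge\epsilon/2$, and we can choose $k$ with $\alpha_k\ge\epsilon/(2r)$.

Form the system of depth $J+1$ with messages $a_q=M_{pq}^k$ and $b_q=M_{pq}^{-k}$, output $(Y,M_{\A(p)})$, and unit $nd(p)$. Its descendant $q$ has output $(Y,M_{\A(pq)})$ and unit $nd(pq)$. By \eqref{eq:flat}, the quantities $y,y_b,\alpha$ of this system are flat, and $\alpha=\alpha_k$. Applying \eqref{eq:flat} to $z$ shows that $y$ remains flat when $W$ is added to the output. By condition 1, $a$ and $b$ are conditionally independent given the output and $W$.

Lemma~\ref{lem:summary} now gives systems of depth $J$ in which $y_b$ is flat, $\alpha(q)\ge\epsilon/(2r)-o(1)$ for all $q$, and there is a summary of cost at most $\beta C'+o(1)$. Lemma~\ref{lem:growth} then contradicts \eqref{eq:J}. This proves Theorem~\ref{th:merge}, and with it Theorem~\ref{th:main}. \qed

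\section{Examples and Insights}
We now apply the two theorems to several storage schemes, including those considered in \cite{Sadeghi}. A MAC is \emph{symmetric} if permuting its inputs does not change its law.

\begin{Example}[No replication]\label{ex:norep}
Suppose that layout $i$ stores a fraction $\theta_k^i$ of a message at source $k$ only. Theorem~\ref{th:main} gives
\[
\eta^*=\max\Big\{\eta:\ \big(\eta\max_i\theta^i_k\big)_{k=1}^K\in\M\Big\}\le\frac{\Csum}{\sum_k\max_i\theta^i_k}.
\]
Whole-message storage has $\eta^*=\Csym$. Striping all messages in the proportions of a sum-rate optimal point of $\M$ has $\eta^*=\Csum$. The denominator above equals one only when all layouts coincide. So, when $\Csum>0$, such striping is the \emph{only} uncoded plan without replication that guarantees $\Csum$.

On a symmetric MAC, $\Csym=\Csum/K$. If each layout stripes evenly over $w$ sources and every source is used, then
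\[
\eta^*=\frac wK\,\Csum .
\]
The guarantee is proportional to the stripe width.
\end{Example}

\begin{Example}[Adder channels]
Store whole messages without replication. Suppose that a rate tuple is achieved centrally by binary linear codes. Then each source can send its own term of the codeword, and the same tuple is achievable on the modulo-2 adder. It is also achievable on the real adder $y=\sum_kx_k$, $x_k\in\{0,1\}$, of \cite{Sadeghi}, by reducing the output modulo 2. Linear codes thus suggest a guarantee of at least $1$ on both channels. The true guarantee is $1/K$ on the modulo-2 adder. On the real adder it is $3/4$ for $K=2$, and at most $\log(K+1)/K$ in general.
\end{Example}

The next example shows how little repetition helps in the worst case.

\begin{Example}[Two sources with repetition]
Consider the real adder with $K=2$ and $\LL=\{\{1\},\{2\},\{1,2\}\}$. Every $S\in\M$ satisfies $S_{\{1\}}+S_{\{2\}}\le3/2$, and $(3/4,3/4,0)\in\M$.

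Suppose first that each message is stored whole at source 1, at source 2, or at both, as in \cite[Example~6]{Sadeghi}. Then $\eta^*=3/4$, the same as without repetition.

Suppose instead that a fraction $\mu\le1/2$ of every message is stored at both sources, and the rest of it at either one. For the plan scaled by $\eta$, we have $\rho_{\{1\}}=\rho_{\{2\}}=\eta(1-\mu)$ and $\rho_{\{1,2\}}=\eta$. Hence
\[
\eta^*=\frac{3}{4(1-\mu)} .
\]
This plan needs 50\% extra storage to reach the guarantee $3/2$ that striping has with none.
\end{Example}

The unequal rates in $\P_{m,L}$ are only a convenience, as we show next.

\begin{Example}[Equal rates and a given placement]
Fix a MAC and $\epsilon>0$. There is an $N_0$ with the following property. Let whole messages be placed in any disjoint sets $\T_1,\dots,\T_K$ with $|\T_k|\ge N_0$. Then, for some side information pattern, the distributed symmetric capacity is at most $\Csym+\epsilon$ times the centralized one.

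To see this, choose $m$ so that whole-message storage scaled by $\Csym+\epsilon/2$ fails on $\P_{m,K}$. Choose an integer $D\ge 1$ such that
\[
\lfloor Dd(q)\rfloor(\Csym+\epsilon)\ge Dd(q)(\Csym+\epsilon/2)\quad\text{for all }q\in E^m,
\]
and put $N_0=\sum_q\lfloor Dd(q)\rfloor$. Represent $(q,k)$ by $\lfloor Dd(q)\rfloor$ messages in $\T_k$. Let their receivers know the representatives of all messages known to $(q,k)$. Let each leftover message be known to all other receivers, and let its receiver know all other messages.

By Lemma~\ref{lem:central}, the symmetric rate $1/D$ is achievable centrally, with the leftover messages added modulo 2 to the broadcast. The symmetric rate $(\Csym+\epsilon)/D$ is not achievable over the MAC. Otherwise, fixing the leftover messages at their best values would contradict the choice of $m$.
\end{Example}

The last example shows that the obstacle does not come from the memoryless nature of the channel.

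\begin{Example}[Cooperating sources]
Fix $K$, $C$ and $\epsilon>0$. In $\P_{m,K}$, let message $(q,k)$ have $\lfloor nd(q)\rfloor$ bits and be stored at source $k$. A centralized server needs at most $n+o(n)$ bits. Allow the sources to exchange $Cn$ bits interactively, over a link that the receivers do not hear. Then one source, or a relay that heard the exchange, broadcasts a string $Y$. If $m$ is large enough in terms of $K,C,\epsilon$, vanishing error probability requires $Y$ to have at least $(K-\epsilon)n$ bits for all large $n$.

Indeed, we may assume that $Y$ has at most $Kn$ bits. Let $W$ be the transcript of the exchange. Independent inputs remain conditionally independent given the transcript $(W,Y)$ of a protocol. So Theorem~\ref{th:merge} applies with $r=K$, the constant $C+K$, and $\rho_k=1-o(1)$. In contrast, the sources can assemble any binary linear index code of length $n$ by exchanging at most $Kn$ bits.
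\end{Example}

\begin{Remark}
The converse uses the fact that, once the remaining data are fixed, disjoint sets of sources hold independent messages. If the locations of a plan cross, Theorem~\ref{th:main} still gives an upper bound through any sublist of its layouts whose locations are laminar. For instance, a plan that stores whole messages at $\nu$ pairwise disjoint locations has $\eta^*\le(\log|\mathcal Y|)/\nu$, where $\mathcal Y$ is the output alphabet. We do not know the exact guarantee for crossing locations. The smallest open case is $\{1,2\},\{2,3\},\{1,3\}$.
\end{Remark}

\end{document}
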